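# Tight Sublinear Rates for DS-ADMM, PG-EXTRA and NIDS with a Shared Norm Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies decentralized optimization with smooth, strongly convex local losses and a norm regularizer divided equally among the agents. Double-communication symmetric ADMM (DS-ADMM) is known to converge linearly in this setting when the norm is polyhedral. We show that no other semialgebraic norm admits a worst-case rate faster than $1/t$. For DS-ADMM, PG-EXTRA and NIDS, with admissible constant step sizes on any fixed connected network, every such norm has worst-case error $\Theta(t^{-\nu})$ for some $\nu\in[1/2,1]$. The worst case is over losses and starting points within a fixed, sufficiently large distance of the solution set. We find $\nu=1$ for the group Lasso and the nuclear norm, $\nu=p/2$ for the $\ell_p$ norm with $1<p\le2$, and $\nu=2^{k-1}/(2^k-1)$ for the tree-structured group Lasso of depth $k$. For the Euclidean norm, a single two-dimensional least-squares instance has error $\Theta(1/t)$ for all large $t$.

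## 1 Introduction

Many learning problems combine data held by several agents with one regularizer that describes the structure of the model. Decentralized methods commonly give each agent an equal share of this regularizer and then treat the share as a private function.

Huang et al. (2025) follow this approach in DS-ADMM, which communicates twice per iteration in order to lower the total communication. They prove linear convergence when the KKT mapping is metrically subregular. They verify this property for smooth, strongly convex losses with a piecewise linear-quadratic (PLQ) regularizer. Among norms, the PLQ class contains only the polyhedral ones, so the group Lasso and the nuclear norm are left out.

One might expect this restriction to come from the proof, since the centralized proximal gradient method converges linearly for every norm. However, dividing the regularizer creates a second task. The agents must write the optimal subgradient as an average of local subgradients, each lying in the dual unit ball. If that ball is curved, the average can be almost correct while the local subgradients are far from every correct decomposition.

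In this paper, we show that this second task determines the worst-case rate of DS-ADMM. The same holds for PG-EXTRA (Shi et al., 2015) and NIDS (Li et al., 2019), two of its baselines. For smooth, strongly convex losses and constant step sizes, we obtain the following results.

- We attach a modulus to the dual ball. When it has order $\varepsilon^a$ with $0<a<1$, we prove upper and lower bounds of order $t^{-1/(2-2a)}$ on the worst-case error.
- We prove a gap theorem. A semialgebraic norm is either polyhedral or has worst-case error $\Theta(t^{-\nu})$ with $1/2\le\nu\le1$. Both endpoints occur.
- We compute $\nu$ for standard regularizers. Nested groups give the exponents $1,\frac23,\frac47,\frac8{15},\dots$.
- We construct a fixed instance in dimension two on which the error is $\Theta(1/t)$ and metric subregularity fails.

The exponents do not depend on the mixing matrix, so additional consensus rounds cannot improve them. These lower bounds concern the three methods: other decentralized methods solve the same problems at a linear rate.

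### 1.1 Related Work

**Linear Convergence with Nonsmooth Regularizers.** Alghunaim et al. (2019, 2021) and Xu et al. (2021) give methods that require a common regularizer and converge linearly for any convex one. For methods that accept private regularizers, linear rates have been proved under further conditions. These include PLQ structure (Latafat et al., 2019; Huang et al., 2025), partial smoothness with nondegeneracy (Chen et al., 2026), and a stability assumption that covers polyhedral regularizers (Yuan & Xiao, 2026).

**Slow Convergence under Strong Convexity.** The closest lower bound is due to Alghunaim et al. (2021). It covers a broad class of algorithms, but it uses different regularizers at different agents and a dimension that grows with the accuracy. Davis & Yin (2017) give slow infinite-dimensional examples for three-operator splitting. Yuan & Xiao (2026) give a strongly convex example on which Proximal-Tracking is sublinear. Here the dimension is fixed, all agents hold the same prescribed norm, and each lower bound has a matching upper bound.

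**Error Bounds and Convex Geometry.** Deriving polynomial upper bounds from Hölder error bounds is standard (Borwein et al., 2017). Hong & Luo (2017) use Lagrangian gaps as potentials for ADMM. Our modulus is a quantitative version of the stability of convex sets (Papadopoulou, 1977), and its Lipschitz case is related to Hoffman (1952) and Walkup & Wets (1969). Repeated halving of a Hölder exponent also occurs for linear matrix inequalities (Sturm, 2000).

## 2 Preliminaries

### 2.1 Problem Setup

Let $\psi$ be a norm on $\mathbb R^d$. A network of $n\ge2$ agents solves
$$\min_{y\in\mathbb R^d}\ \sum_{i=1}^n\big[f_i(y)+\psi(y)\big].\tag{1}$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$.

Our lower bounds use only the least-squares losses
$$f_i(y)=\tfrac L2\|y\|^2-\langle b_i,y\rangle .\tag{2}$$

For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, put $f(x)=\sum_i f_i(x_i)$, $g(x)=\sum_i\psi(x_i)$ and $\bar x=\frac1n\sum_i x_i$. Let $\mathcal C$ be the consensus subspace, and let $x_\perp$ be the projection of $x$ onto $\mathcal C^\perp$. The stacked solution of (1) is $x^\star\in\mathcal C$.

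Let $K=\partial\psi(0)$ be the dual unit ball. Then $\xi\in\partial g(x)$ exactly when $\xi\in K^n$ and $\langle\xi,x\rangle=g(x)$. Define
$$S(z)=\{\xi\in K^n:\bar\xi=z\},\qquad z^\star=-\overline{\nabla f(x^\star)}\in\partial\psi(\bar x^\star).$$
Every $\xi\in S(z^\star)$ satisfies $\langle\xi,x^\star\rangle=g(x^\star)$. Hence $S(z^\star)$ is the set of $\xi\in\partial g(x^\star)$ with $\nabla f(x^\star)+\xi\in\mathcal C^\perp$.

### 2.2 Graph Topology

**Assumption 2.** The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its other $n-1$ eigenvalues lie in $(-1,1)$.

This covers the usual mixing matrices of connected graphs, their powers, and exact averaging. We also write $W$ for $W\otimes I_d$, and we set $V=(I+W)/2$ and $U=(I-V)^{1/2}$.

## 3 Methods

Each method iterates a map $\theta\mapsto\theta^+=T\theta$. In doing so it computes an output $x$ and a subgradient $\xi\in\partial g(x)$. We write $x^t,\xi^t$ for the values computed from $\theta^t$.

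### 3.1 DS-ADMM

Fix $\beta,\tau>0$ and $0<r<1$. Let $A=\binom WI$, $B=\binom IW$ and $Q=\beta((1+\tau)I-W^2)$. The state is $\theta=(u,v,\lambda)$, and
$$\begin{aligned}
u^+&=\arg\min_y\ f(y)-\langle\lambda,Ay\rangle+\tfrac\beta2\|Ay-Bv\|^2+\tfrac12\|y-u\|_Q^2,\\
\lambda'&=\lambda-r\beta(Au^+-Bv),\\
v^+&=\arg\min_y\ g(y)+\langle\lambda',By\rangle+\tfrac\beta2\|Au^+-By\|^2+\tfrac12\|y-v\|_Q^2,\\
\lambda^+&=\lambda'-\beta(Au^+-Bv^+).
\end{aligned}$$
Here $x=v^+$ and $\xi=Q(v-v^+)-B^\top\lambda^+$. We take $\lambda\in\operatorname{range}[A,-B]$, since the orthogonal component is constant and has no effect. The default start is $\theta^0=0$.

### 3.2 PG-EXTRA and NIDS

Both methods have state $(v,\lambda)$ with $\lambda\in\mathcal C^\perp$. Eliminating $\lambda$ gives their usual recursions. PG-EXTRA, with $0<\alpha<2\lambda_{\min}(V)/L$, is
$$v^+=x=\operatorname{Prox}_{\alpha g}\big(Vv-\alpha\nabla f(v)+\alpha U\lambda\big),\qquad\lambda^+=\lambda-\alpha^{-1}Ux.$$
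NIDS, with $0<\alpha<2/L$, sets $x=\operatorname{Prox}_{\alpha g}(v)$ and
$$\lambda^+=\lambda-\alpha^{-1}U\big(2x-v-\alpha\nabla f(x)+\alpha U\lambda\big),\qquad v^+=x-\alpha\nabla f(x)+\alpha U\lambda^+ .$$
In both, $x+\alpha\xi$ is the argument of the proximal operator. The default starts, which correspond to a zero initial model, are $(0,0)$ and $(-\alpha\nabla f(0),0)$ respectively.

## 4 Convergence Analysis

Each map $T$ is nonexpansive in a Euclidean norm $\|\cdot\|_H$ given in Appendix A. Put
$$e_t=\|x^t-x^\star\|,\qquad D_t=\operatorname{dist}_H(\theta^t,\operatorname{Fix}T),\qquad\varrho_t=\|\theta^t-\theta^{t+1}\|_H.$$
Let $\mathcal E_R(t)$ and $\mathcal D_R(t)$ be the suprema of $e_t$ and $D_t$ over all losses satisfying Assumption 1 and all starts with $D_0\le R$.

Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $W,\psi,\mu,L,R$ and the step sizes. They do not depend on $t$, the particular losses or the start.

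### 4.1 Tight Worst-Case Rates

**Definition 1 (Splitting exponent).** For $z\in K$, let
$$\omega_z(\varepsilon)=\max\{\operatorname{dist}(\xi,S(z)):\xi\in K^n,\ \|\bar\xi-z\|\le\varepsilon\},\qquad\omega(\varepsilon)=\sup_{z\in K}\omega_z(\varepsilon).$$
The norm $\psi$ has *splitting exponent* $a$ if $\omega(\varepsilon)\asymp\varepsilon^a$ on $(0,1]$.

Thus $\omega$ measures how far the local subgradients may have to move to correct an error $\varepsilon$ in their average. It depends only on $\psi$ and $n$.

**Theorem 1.** *Under Assumptions 1 and 2, consider any method of Section 3, and let $\psi$ have splitting exponent $a$.*

1. *If $a=1$, there is a constant $q<1$ with $D_{t+1}\le qD_t$ for all losses, starts and $t$.*
2. *Suppose that $0<a<1$, or that $a=0$ and $\psi$ is semialgebraic. There is $R_0$ such that, for each $R\ge R_0$ and all large $t$,*
$$\mathcal E_R(t)\asymp t^{-\nu},\qquad\mathcal D_R(t)\asymp t^{1/2-\nu},\qquad\nu=\frac1{2-2a}.$$

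*The lower bounds are attained by losses (2), with data that may depend on $t$, and every agent then has error $\gtrsim t^{-\nu}$. For PG-EXTRA and NIDS they are attained from the default start.*

The proof is in Appendices B and C. Its main step shows that an error of size $\varepsilon$ can move the subgradients only $O(\varepsilon\sqrt t)$ in $t$ iterations. Covering the distance $\varepsilon^a$ therefore takes order $\varepsilon^{2a-2}$ iterations.

### 4.2 A Gap between Linear and Sublinear Convergence

**Theorem 2.** *Every semialgebraic norm has a rational splitting exponent $a$. If the norm is polyhedral, then $a=1$. Otherwise $0\le a\le1/2$, so Theorem 1 applies with $1/2\le\nu\le1$.*

The proof is in Appendix D. In the non-polyhedral case, the three methods need $\Theta(\varepsilon^{-1/\nu})$ communication rounds to guarantee error $\varepsilon$. The methods of Alghunaim et al. (2019, 2021) need $O(\log(1/\varepsilon))$.

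## 5 Examples

### 5.1 Standard Regularizers

A *tree-structured group Lasso* (Jenatton et al., 2011) is a norm $\sum_Gw_G\|y_G\|_2$ with $w_G>0$. Its groups cover all coordinates, and any two are nested or disjoint. Its *depth* is the largest length of a strictly nested chain of groups that each have at least two elements. Depth one includes the group Lasso and the sparse group Lasso.

**Theorem 3.** *For $d\ge2$ and every $n\ge2$, the exponents in Theorem 1 are as follows.*

| Norm | $a$ | $\nu$ |
|---|---|---|
| $\ell_p$, $1<p<\infty$ | $\min\{1-1/p,\,1/2\}$ | $\min\{p/2,\,1\}$ |
| Nuclear norm | $1/2$ | $1$ |
| Tree-structured group Lasso of depth $k\ge1$ | $2^{-k}$ | $2^{k-1}/(2^k-1)$ |
| $\max\{(y_1^2+y_2^2)^{1/2},\ \lvert y_1\rvert+\lvert y_3\rvert\}$ on $\mathbb R^3$ | $0$ | $1/2$ |

*For the first three rows, DS-ADMM also attains the lower bounds from its default start, provided that*
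$$W\ne\tfrac1n\mathbf 1\mathbf 1^\top\quad\text{and}\quad\beta(6+\tau)\le L.\tag{3}$$

The proof is in Appendix D.

### 5.2 A Fixed Slow Instance

The instances in Theorem 1 may vary with $t$. The next result also rules out eventual linear convergence on a single instance. Its proof is in Appendix E.

**Theorem 4.** *Let $\psi=\|\cdot\|_2$ and $d\ge2$. For every $W$ satisfying Assumption 2 and every method of Section 3, there are losses (2) and a start such that*
$$\|x_i^t-x_i^\star\|\asymp t^{-1}\ \text{ for every }i,\qquad D_t\asymp t^{-1/2}$$
*for all large $t$. The start is the default one for PG-EXTRA and NIDS, and also for DS-ADMM under (3). On the DS-ADMM instance, the KKT mapping is not metrically subregular at the limit point.*

**Remark 1.** Huang et al. list the $\ell_2$ norm among their PLQ examples. This is correct for the squared norm used in their experiments. Theorem 4 shows that linear convergence fails for the norm itself.

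**Remark 2.** The instance of Theorem 4 violates strict complementarity, so it is consistent with local linear rates under nondegeneracy. Excluding a null set of data would not improve Theorem 1, however. Both $x^t$ and $x^\star$ are continuous in $b$, so the lower bound on $e_t$ at each time holds on an open set of data.

## 6 Conclusion

For smooth, strongly convex losses and a shared semialgebraic norm, we determined the worst-case rates of DS-ADMM, PG-EXTRA and NIDS up to constants. Beyond polyhedral norms, these rates lie between $t^{-1}$ and $t^{-1/2}$. We did not track how the constants depend on the network or the dimension, and the analysis does not cover adaptive step sizes.

# Appendix

## A Common Form of the Updates

Write $\Delta=\theta-T\theta$. The prefix $\delta$ denotes the difference between the values of a quantity at two states. Note that $\langle\delta x,\delta\xi\rangle\ge0$. Part (a) below is the usual contraction estimate for these methods (He et al., 2016; Shi et al., 2015; Li et al., 2019), with the monotonicity terms retained.

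**Lemma 1.** *For each method there are $H\succ0$ and linear maps $J,Y,M$, independent of $f$, such that $Y$ takes values in $\mathcal C^\perp$ and the following hold.*

**(a)** $\|\delta\theta^+\|_H^2+c\big(\|\delta\Delta\|^2+\|\delta x\|^2+\langle\delta x,\delta\xi\rangle\big)\le\|\delta\theta\|_H^2$.

**(b)** $\|x_\perp\|+\|\nabla f(x)+\xi-Y\theta\|+\|\theta-J(x,\nabla f(x),\xi)\|\lesssim\|\Delta\|$.

**(c)** *For $\zeta\in S(z^\star)$, the state $J(x^\star,\nabla f(x^\star),\zeta)$ is fixed and has $(x,\xi)=(x^\star,\zeta)$. The maps $T,x,\xi$ are Lipschitz in $\theta$ and, for losses (2), in $b$.*

**(d)** *$M$ vanishes on $\mathcal C$, and $\langle y,YMy\rangle\gtrsim\|y_\perp\|^2$ for all $y$. Along a trajectory,*
$$\|\Delta^t-Mx^t\|\lesssim\sigma_t,\qquad\text{where }\sigma_t^2=\varrho_t^2-\varrho_{t+1}^2.$$

*Proof.* Once (a) is proved, applying it to $\theta^t$ and $\theta^{t+1}$ shows that $\varrho_t$ is nonincreasing and that
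$$\|\Delta^t-\Delta^{t+1}\|+\|x^t-x^{t+1}\|\lesssim\sigma_t.\tag{4}$$
The Lipschitz claims hold because each update composes linear maps, gradients and proximal operators. For DS-ADMM this uses $\beta A^\top A+Q=\beta B^\top B+Q=\beta(2+\tau)I$. The fixed-point claim follows by substituting the maps $J$ defined below.

*DS-ADMM.* Let $m=\beta(Au^+-Bv)$, $\tilde\lambda=\lambda-m$ and $\tilde\theta=(u^+,x,\tilde\lambda)$. Then $\Delta_\lambda=(1+r)m+\beta B\Delta_v$. Take the positive definite matrix
$$H=\begin{pmatrix}Q&0&0\\0&Q+\frac\beta{1+r}B^\top B&\frac r{1+r}B^\top\\0&\frac r{1+r}B&\frac1{\beta(1+r)}I\end{pmatrix}.$$
The optimality conditions of the subproblems give
$$H\Delta=\begin{pmatrix}Q\Delta_u\\(Q+\beta B^\top B)\Delta_v+rB^\top m\\B\Delta_v+m/\beta\end{pmatrix}=\begin{pmatrix}\nabla f(u^+)-A^\top\tilde\lambda\\\xi+B^\top\tilde\lambda\\Au^+-Bx\end{pmatrix}.\tag{5}$$
Also $\theta+\theta^+=2\tilde\theta+(\Delta_u,\Delta_v,(1-r)m-\beta B\Delta_v)$. Taking differences and pairing with (5) yields
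$$\begin{aligned}\|\delta\theta\|_H^2-\|\delta\theta^+\|_H^2={}&2\langle\delta u^+,\delta\nabla f(u^+)\rangle+2\langle\delta x,\delta\xi\rangle\\&+\|\delta\Delta_u\|_Q^2+\|\delta\Delta_v\|_Q^2+\tfrac{1-r}\beta\|\delta m\|^2.\end{aligned}\tag{6}$$
The first term is at least $2\mu\|\delta u^+\|^2$, and the second line is $\gtrsim\|\delta\Delta\|^2$. Since $B$ is injective, the last row of (5) gives $\|\delta x\|\lesssim\|\delta u^+\|+\|\delta\Delta\|$. This proves (a).

Set $Y\theta=(A-B)^\top\lambda$ and $J(x,p,\xi)=(x,x,([A,-B]^\top)^\dagger(p,\xi))$. The kernel of $[A,-B]$ is $\{(y,y):y\in\mathcal C\}$. Hence the last row of (5) shows that $x_\perp$ and $u^+-x$ are $O(\|\Delta\|)$. The first two rows then give $(A^\top\lambda,-B^\top\lambda)=(\nabla f(x),\xi)+O(\|\Delta\|)$, which proves (b).

For (d), subtract (5) at times $t$ and $t+1$, and use (4). We have $\Delta_v^{t+1}=x^t-x^{t+1}=O(\sigma_t)$. Since $A$ is injective, the last row gives $\Delta_u^{t+1}=O(\sigma_t)$. By (4), both bounds also hold for $\Delta^t$. The first row then gives $A^\top\Delta_\lambda^t=O(\sigma_t)$.

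Now $\Delta_\lambda^t=\beta(1+r)(Au^{t+1}-Bx^t)+O(\sigma_t)$. Applying the orthogonal projector $\Pi$ onto $\ker A^\top$ gives the required estimate, with
$$My=(0,0,-\beta(1+r)\Pi By).$$
Finally, $\langle y,YMy\rangle=\beta(1+r)\|\Pi By\|^2$ and $\ker(\Pi B)=\mathcal C$.

*PG-EXTRA and NIDS.* Let $Y\theta=U\lambda$. For PG-EXTRA, put $y=v$, $H=\operatorname{diag}(V/\alpha,\alpha I)$ and $J(x,p,\xi)=(x,U^\dagger(p+\xi))$. For NIDS, put $y=x$, $H=\operatorname{diag}(I/\alpha,\alpha V)$ and $J(x,p,\xi)=(x+\alpha\xi,U^\dagger(p+\xi))$. In both cases the updates give
$$H\Delta=\big(\xi+\nabla f(y)-U\lambda^+,\ U(y-\Delta_v)\big).\tag{7}$$
This proves (b). Pair (7) with $\theta^+$, using $v^+=x$ for PG-EXTRA and $v^+=x+\alpha\xi-\Delta_v$ for NIDS. We obtain
$$\|\delta\theta\|_H^2-\|\delta\theta^+\|_H^2=\|\delta\Delta\|_H^2+2\langle\delta x,\delta\xi\rangle+2\langle\delta y-\delta\Delta_v,\delta\nabla f(y)\rangle.$$
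By strong convexity and cocoercivity, for $0<\eta<1$ the last term is at least
$$2\eta\mu\|\delta y\|^2-\frac L{2(1-\eta)}\|\delta\Delta_v\|^2.$$
The first block of $H$ is $\succ\frac L2I$, so a small $\eta$ proves (a).

For PG-EXTRA, (4) gives $\Delta_v^t=O(\sigma_t)$, so (d) holds with $Mx=(0,Ux/\alpha)$. For NIDS, subtracting consecutive $v$-updates and using (4) gives $\Delta_v^t=\alpha U\Delta_\lambda^t+O(\sigma_t)$. The second component of (7), with $V+U^2=I$, then gives $\alpha\Delta_\lambda^t=Ux^t+O(\sigma_t)$. Thus (d) holds with $Mx=(U^2x,Ux/\alpha)$. In both cases $YM=U^2/\alpha$. ∎

By (b) and (c), $\operatorname{Fix}T=J(x^\star,\nabla f(x^\star),S(z^\star))$, and
$$\operatorname{dist}(\xi^t,S(z^\star))\lesssim D_t\lesssim\operatorname{dist}(\xi^t,S(z^\star))+e_t+\varrho_t.\tag{8}$$
Averaging the blocks in (b) gives
$$\|x_\perp^t\|+\big\|\overline{\nabla f(x^t)}+\bar\xi^t\big\|\lesssim\varrho_t.\tag{9}$$

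## B Proof of Theorem 1: Upper Bounds

**Lemma 2.** *Every trajectory has a potential $\Phi_t\gtrsim e_t^2+\varrho_t^2$ with*
$$\Phi_{t+1}\le\Phi_t-c\varrho_t^2,\qquad D_{t+1}^2\le D_t^2-c\Phi_t.\tag{10}$$
*If $x^\star=0$, then $\Phi_t\asymp e_t^2+\varrho_t^2$.*

*Proof.* Put $P=f+g$, $p^t=\nabla f(x^t)+\xi^t\in\partial P(x^t)$, and
$$\ell_t=P(x^\star)-P(x^t)+\langle Y\theta^t,x^t\rangle.$$
Convexity, Lemma 1(b) and (4) give
$$\begin{aligned}\ell_{t+1}-\ell_t&\le\langle p^t-Y\theta^t,x^t-x^{t+1}\rangle-\langle Y\Delta^t,x^{t+1}\rangle\\&\le-\langle Y\Delta^t,x_\perp^t\rangle+C\varrho_t\sigma_t.\end{aligned}$$
By Lemma 1(d), $\langle Y\Delta^t,x_\perp^t\rangle\ge c\|x_\perp^t\|^2-C\sigma_t\|x_\perp^t\|$ and $\varrho_t\lesssim\|x_\perp^t\|+\sigma_t$. Young's inequality yields
$$\ell_{t+1}-\ell_t\le-c\varrho_t^2+C(\varrho_t^2-\varrho_{t+1}^2).$$
Hence $\Phi_t=\ell_t+C_0\varrho_t^2$ satisfies the first inequality in (10) when $C_0$ is large.

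Next let $\Gamma_t=P(x^\star)-P(x^t)+\langle p^t,x^t-x^\star\rangle\ge\frac\mu2e_t^2$. Since $Y\theta^t\perp x^\star$, we have $|\Gamma_t-\ell_t|\lesssim\varrho_te_t$. Enlarging $C_0$ gives $\Phi_t\asymp\Gamma_t+\varrho_t^2$.

For any $\zeta\in S(z^\star)$, convexity gives $\Gamma_t\le Le_t^2+\langle\xi^t-\zeta,x^t-x^\star\rangle$. Applying Lemma 1(a) to $\theta^t$ and its nearest fixed point proves the second inequality in (10).

If $x^\star=0$, the identity $g(x^t)=\langle\xi^t,x^t\rangle$ gives $\Gamma_t\le\frac L2e_t^2$. ∎

Sum (10), and use monotonicity and Cauchy–Schwarz. For $m\ge1$ this gives
$$\Phi_{t+m}\lesssim\frac{D_t^2}m,\qquad\varrho_{t+m}^2\lesssim\frac{\Phi_t}m,\qquad\|\theta^{t+m}-\theta^t\|^2\lesssim m\Phi_t.\tag{11}$$

By (9), $\|\bar\xi^t-z^\star\|\lesssim\Phi_t^{1/2}$. Since $\omega$ is bounded, $\omega(\varepsilon)\lesssim\varepsilon^a$ for all $\varepsilon>0$. So (8) gives
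$$D_t\lesssim\Phi_t^{a/2}+\Phi_t^{1/2}\lesssim\Phi_t^{a/2}.\tag{12}$$
The last step uses $\Phi_t\lesssim R^2$, which is not needed when $a=1$. In that case (10) and (12) prove part 1.

For $0<a<1$ we get $D_{t+1}^2\le D_t^2-cD_t^{2/a}$. By convexity of $s\mapsto s^{1-1/a}$, the quantity $(D_t^2)^{1-1/a}$ increases by at least a constant per step while $D_t>0$. Therefore $D_t^2\lesssim t^{-a/(1-a)}=t^{1-2\nu}$. For $a=0$ the same bound follows from $D_t\le R$.

Applying (11) from time $\lfloor t/2\rfloor$ gives $e_t^2\lesssim\Phi_t\lesssim t^{-2\nu}$. ∎

## C Proof of Theorem 1: Lower Bounds

For losses (2) with $\bar b=z\in K$, we have $x^\star=0$ and $z^\star=z$. Constants below do not depend on $\varepsilon$, $z$ or $\zeta$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$, $z\in K$ and $\zeta\in K^n$, with $\|\bar\zeta-z\|\le\varepsilon$. There are losses (2) with $\bar b=z$, a start with $D_0\le R_0$, and a time $1\le t_1\lesssim\log(1/\varepsilon)$ such that*
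$$\Phi_t\lesssim\varepsilon^2,\qquad\|\xi^t-\zeta\|\lesssim\varepsilon\sqrt t\qquad(t\ge t_1).\tag{13}$$
*For PG-EXTRA and NIDS the start is the default one.*

*Under (3), there are a constant $\kappa\ne0$ and a unit vector $w\perp\mathbf 1$ such that DS-ADMM can also use its default start whenever*
$$\zeta_i=z'+\kappa w_ih\quad\text{with }z'\pm h\in K.\tag{14}$$

*Proof.* Set $b_i=\zeta_i+z-\bar\zeta$. If the data were $\zeta$ instead of $b$, the state $\hat\theta=J(0,-\zeta,\zeta)$ would be fixed, with $(x,\xi)=(0,\zeta)$. Start within $O(\varepsilon)$ of $\hat\theta$. Lemma 1(c) gives $e_0+\varrho_0+\|\xi^0-\zeta\|\lesssim\varepsilon$, so $\Phi_0\lesssim\varepsilon^2$. Now (10) and (11) give (13) with $t_1=1$, and (8) bounds $D_0$.

For PG-EXTRA, $\hat\theta=0$ is the default start. For NIDS, $\hat\theta=(\alpha\zeta,0)$ is within $O(\varepsilon)$ of the default start $(\alpha b,0)$.

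*DS-ADMM from zero.* First run the method with auxiliary data $b'$, and suppose that $v$ stays zero. Put $y^t=b'+A^\top\lambda^t$ and $N=L+\beta(2+\tau)$. Then
$$Nu^{t+1}=y^t+Qu^t,\qquad y^{t+1}=y^t-\beta(1+r)(I+W^2)u^{t+1}.$$
On each eigenspace of $W$ this is a scalar recursion, which we normalize to start at $(u,y)=(0,1)$. Suppose $0\le Qu\le y$. Then $y/N\le u^+\le2y/N$. By (3),
$$Q+\beta(1+r)(I+W^2)\preceq\beta(4+\tau)I\preceq\tfrac N2I.$$
Hence $0\le Qu^+\le y^+\le qy$, where $q=1-\beta/N$. By induction, $y^t=\pi_t(W)b'$ with $0\le\pi_t\le q^t$ on the spectrum of $W$. Since $\lambda^t\in\operatorname{range}A$,
$$-B^\top\lambda^{t+1}=2W(I+W^2)^{-1}\big(I-\pi_{t+1}(W)\big)b'.\tag{15}$$
The $v$-update does return zero as long as this vector lies in $K^n$.

By (3), $W$ has a unit eigenvector $w\perp\mathbf 1$ with eigenvalue $\vartheta\ne0$. Set
$$b_i'=z'+(1-q)w_ih,\qquad\kappa=\frac{2\vartheta(1-q)}{1+\vartheta^2}.$$
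Each block of (15) equals $s_1z'+s_2h$ with $|s_2|\le1-q\le s_1\le1$. It therefore lies in $\operatorname{conv}\{0,z'+h,z'-h\}\subset K$. So the auxiliary trajectory has $x^t=0$ and $\varrho_t+\|\xi^t-\zeta\|\lesssim q^t$.

Now use the data $b_i=b_i'+z-z'$, and compare the two trajectories from zero. Identity (6) still holds, with first term
$$2\langle\delta u^+,L\delta u^+-\delta b\rangle\ge L\|\delta u^+\|^2-C\varepsilon^2.$$
Summing gives
$$\|\delta\theta^t\|^2+\sum_{j<t}\big(\|\delta\Delta^j\|^2+\|\delta x^j\|^2\big)\lesssim t\varepsilon^2.$$
Let $t_0$ be the least integer with $q^{t_0}\le\varepsilon$. For some $j\in[t_0,2t_0)$ the summand is $O(\varepsilon^2)$, so $\Phi_j\lesssim\varepsilon^2$ for the data $b$. Thus (13) holds with $t_1=2t_0$. Finally, $D_0$ is bounded because $b$ and $K$ are bounded. ∎

We use three standard facts (van den Dries & Miller, 1996).

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
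- A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic there to a nonzero multiple of a rational power.
- An infinite semialgebraic set contains a regular $C^2$ arc.

**Choice of the instance.** We claim that there are $\eta,c_1>0$ such that, for every small $\varepsilon$, some $z\in K$ and $\zeta\in K^n$ satisfy
$$\|\bar\zeta-z\|\le\varepsilon,\qquad\operatorname{dist}(\zeta,S(z))\ge\omega_z(\eta\varepsilon)+c_1\varepsilon^a.\tag{16}$$
If $a>0$, any pairs with $\|\bar\zeta-z\|\le\varepsilon$ and $\operatorname{dist}(\zeta,S(z))\gtrsim\varepsilon^a$ will do. Indeed, $\omega_z(\eta\varepsilon)\le C\eta^a\varepsilon^a$, and we can take $\eta$ small.

If $a=0$, consider the semialgebraic function $\chi(\varepsilon)=\sup_z[\omega_z(\varepsilon)-\omega_z(\varepsilon/2)]$. By compactness $\omega_z(0+)=0$ for each $z$, so $\omega(\varepsilon)\le\sum_{j\ge0}\chi(2^{-j}\varepsilon)$. If $\chi(0+)=0$, then $\chi$ is bounded near $0$ by a positive power of $\varepsilon$. This would give $\omega(0+)=0$, contradicting $a=0$. Thus $\chi(0+)>0$, and (16) holds with $\eta=1/2$.

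**The lower bound.** Given a large $t$, put $\varepsilon=c_2t^{-\nu}$, so that $\varepsilon\sqrt t=c_2^{1-a}\varepsilon^a$. Apply Lemma 3 to a pair satisfying (16). Then $\lfloor t/2\rfloor\ge t_1$. If the constant $c_2$ is small, (13) gives
$$\operatorname{dist}(\xi^t,S(z))\ge\omega_z(\eta\varepsilon)+\tfrac12c_1\varepsilon^a.$$
By (8), $D_t\gtrsim\varepsilon^a\asymp t^{1/2-\nu}$. By the definition of $\omega_z$, we also have $\|\bar\xi^t-z\|>\eta\varepsilon$.

From (11) and (13), $\varrho_t\lesssim\varepsilon/\sqrt t$. So (9) gives $Lx_i^t=z-\bar\xi^t+O(\varepsilon/\sqrt t)$ for every $i$. Hence $\|x_i^t\|\gtrsim t^{-\nu}$. ∎

## D Proofs of Theorems 2 and 3

Definition 1 makes sense for any nonempty compact convex set $K$. Call an extreme point $z$ of $K$ a *witness of order $a$* if, for all small $\varepsilon$, there are $z'\pm h\in K$ with $\|z'-z\|\le\varepsilon$ and $\|h\|\gtrsim\varepsilon^a$.

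For such a point, $S(z)=\{(z,\dots,z)\}$. The tuple $(z'+h,z'-h,z',\dots,z')$ then shows that $\omega(\varepsilon)\gtrsim\varepsilon^a$. The tuple (14) is also at distance at least $|\kappa|\|h\|$ from $S(z)$. So a witness whose order equals a positive splitting exponent lets Appendix C use the default start of DS-ADMM. We exhibit one for each of the first three rows of Theorem 3.

### D.1 Semialgebraic Norms

The function $\omega$ is semialgebraic, positive and bounded. Hence $\omega(\varepsilon)\asymp\varepsilon^a$ for a rational $a\ge0$. Taking $z=0$ shows that $\omega(\varepsilon)\gtrsim\varepsilon$.

Hoffman's bound states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, where the constant depends only on the constraint matrix. If $K$ is a polytope, it gives $\operatorname{dist}(\xi,S(z))\lesssim\|\bar\xi-z\|$ uniformly in $\xi\in K^n$ and $z\in K$. Thus $a=1$.

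Otherwise, the extreme points of $K$ form an infinite semialgebraic set, which contains a regular $C^2$ arc $\varphi$. Take $z=\varphi(0)$ and $z'\pm h=\varphi(\pm s)$. Then $\|z'-z\|\lesssim s^2$ and $\|h\|\asymp s$. This is a witness of order $1/2$, so $a\le1/2$. Theorem 2 follows. ∎

### D.2 The $\ell_p$ Norms

Let $p'=p/(p-1)$ and $m=\max\{2,p'\}$. In this subsection we measure vectors in $\ell_{p'}$. Uniform convexity (Hanner, 1956) states that $\|y\pm h\|\le1$ implies $\|h\|^m\lesssim1-\|y\|$.

Let $\xi\in K^n$, $\varepsilon=\|\bar\xi-z\|>0$ and $\gamma=1-\|z\|$. Both points $\bar\xi\pm(\xi_i-\bar\xi)/(n-1)$ lie in $K$, so $\|\xi_i-\bar\xi\|^m\lesssim\gamma+\varepsilon$. Define
$$\xi_i'=\frac{\gamma(\xi_i+z-\bar\xi)+\varepsilon z}{\gamma+\varepsilon}.\tag{17}$$
The numerator has norm at most $\gamma(1+\varepsilon)+\varepsilon(1-\gamma)=\gamma+\varepsilon$, so $\xi'\in S(z)$. Moreover,
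$$\|\xi_i'-\xi_i\|\le\varepsilon+\frac\varepsilon{\gamma+\varepsilon}\|\xi_i-\bar\xi\|\lesssim\varepsilon^{1/m}.$$
The points $((1-s^{p'})^{1/p'},\pm s,0,\dots,0)$ give a witness of order $1/p'$. A smooth boundary arc gives one of order $1/2$. Hence $a=1/m$. ∎

### D.3 The Nuclear Norm

Here $K$ is the operator-norm ball. It is semialgebraic and not a polytope, so D.1 supplies a witness of order $1/2$.

For the upper bound, let $\varepsilon=\|\bar\xi-z\|_{\rm op}>0$. Replace $\xi_i$ by $(\xi_i+z-\bar\xi)/(1+\varepsilon)\in K$, which moves it by $O(\varepsilon)$. Work in singular bases of $z$, whose singular values are $s_j$. The mean is now diagonal, with entries $s_j'=s_j/(1+\varepsilon)<1$. We correct these entries one at a time.

Fix $j$. Let $\hat\xi_i\in K$ be obtained from $\xi_i$ by erasing row and column $j$ and placing $1$ in position $(j,j)$. This changes only the $(j,j)$ entry of the mean. Rows and columns of $\xi_i$ have length at most one, so
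$$\|\hat\xi_i-\xi_i\|_F^2\le4\big(1-(\xi_i)_{jj}\big)\le4n(1-s_j').$$
Move each $\xi_i$ the fraction $(s_j-s_j')/(1-s_j')$ of the way to $\hat\xi_i$. The $(j,j)$ entry of the mean becomes $s_j$, and the displacement is
$$\lesssim\frac{s_j-s_j'}{\sqrt{1-s_j'}}\le\sqrt{s_j-s_j'}\le\sqrt\varepsilon.$$
After all entries are corrected, the tuple lies in $S(z)$. Hence $a=1/2$. ∎

### D.4 The Tree-Structured Group Lasso

**Lemma 4.** *Let $K'$ be a compact convex set with modulus $O(\varepsilon^a)$, where $0<a\le1$. Let $\mathbb B$ be a Euclidean ball of the ambient space, which has dimension at least two. Then $K'+\mathbb B$ has modulus $O(\varepsilon^{a/2})$.*

*Proof.* We may assume that $\mathbb B$ is the unit ball and that $0<\varepsilon\le1/4$. Write $\xi_i=p_i+q_i$ with $p_i\in K'$ and $q_i\in\mathbb B$. Let $z\in K'+\mathbb B$ satisfy $\|\bar\xi-z\|\le\varepsilon$.

Let $p^0$ be the projection of $z$ onto $K'$, and write $\|z-p^0\|^2=1-\gamma$ with $\gamma\ge0$. We have $\|z-\bar p\|\le\|\bar q\|+\varepsilon$, so $\|z-\bar p\|^2\le1+3\varepsilon$. The projection inequality gives $\|\bar p-p^0\|^2\le\gamma+3\varepsilon$. Set
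$$p=\bar p+\frac{3\varepsilon}{\gamma+3\varepsilon}(p^0-\bar p)\in K',\qquad q=z-p.$$
Convexity gives $\|q\|\le\min\{1,\|\bar q\|+\varepsilon\}$. Also $\|p-\bar p\|\le\sqrt{3\varepsilon}$, and hence $\|q-\bar q\|\lesssim\sqrt\varepsilon$.

By hypothesis, the $p_i$ can be moved by $O(\varepsilon^{a/2})$ within $K'$ so that their mean is $p$. It remains to move the $q_i$ by $O(\sqrt\varepsilon)$ within $\mathbb B$ so that their mean is $q$.

If $\|q\|\le1/2$, formula (17) does this with displacement $O(\|q-\bar q\|)$. Otherwise $\|\bar q\|\ge1/4$. Apply the planar rotation that aligns $\bar q$ with $q$, and then scale by $\min\{1,\|q\|/\|\bar q\|\}$. This map sends $\mathbb B$ into itself, is within $O(\sqrt\varepsilon)$ of the identity, and brings the mean within $\varepsilon$ of $q$. The Euclidean case of D.2 completes the correction. ∎

For a group $G$, let $K_G=\sum_{G'\subseteq G}w_{G'}\mathbb B_{G'}\subset\mathbb R^G$, where $\mathbb B_{G'}$ is the unit ball in the coordinates of the group $G'$. Then $K_G=K'+w_G\mathbb B_G$. Here $K'$ is the product of the sets $K_{G'}$ over the children of $G$, with a factor $\{0\}$ for each remaining coordinate. The set $K$ is the product of the $K_G$ over maximal groups.

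The modulus of a product is at most the sum of the moduli of its factors. Intervals and points have modulus $O(\varepsilon)$. Lemma 4 and induction therefore give $\omega(\varepsilon)\lesssim\varepsilon^{2^{-k}}$.

For the lower bound, take a longest chain $G_1\subsetneq\dots\subsetneq G_k$ with $|G_1|\ge2$. The set $K_{G_1}$ is a union of balls of one fixed radius, so it is not a polytope. By D.1 it has a witness of order $1/2$.

Suppose that $K_{G_j}$ has a witness $z_1$ of order $a$, with points $z_1'\pm h$ and $\|z_1'-z_1\|\le\varepsilon$. Write
$$K_{G_{j+1}}=(K_{G_j}\times K'')+w\mathbb B.$$
Choose a unit vector $\mathbf e$ in the coordinates $G_{j+1}\setminus G_j$ such that $\langle\mathbf e,\cdot\rangle$ has a unique maximizer $z_2$ on $K''$. The face of $K_{G_{j+1}}$ exposed by $(0,\mathbf e)$ is $K_{G_j}\times\{z_2+w\mathbf e\}$. Thus $z=(z_1,z_2+w\mathbf e)$ is extreme. The two points
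$$(z_1'\pm h,\ z_2)+\big(z_1-z_1',\ \sqrt{w^2-\varepsilon^2}\,\mathbf e\big)$$
lie in $K_{G_{j+1}}$, and their midpoint is within $\varepsilon^2/w$ of $z$. So $z$ is a witness of order $a/2$.

By induction, $K_{G_k}$ has a witness of order $2^{-k}$. Fixing extreme points in the other factors extends it to $K$. ∎

### D.5 The Slowest Rate

For the last norm in Theorem 3, $K$ is the convex hull of the unit disc in the first two coordinates and the four points $(\pm1,0,\pm1)$. For small $s>0$, the point $z=(\cos s,\sin s,0)$ is the unique maximizer of $\langle z,\cdot\rangle$ on $K$, so it is extreme. It lies within $s$ of the midpoint of $(1,0,1)$ and $(1,0,-1)$. Hence $\omega(s)\ge1$, and $a=0$. This completes the proof of Theorem 3. ∎

## E Proof of Theorem 4

Fix a unit vector $z$ and a small $\varepsilon>0$. Let $z'=(1-\varepsilon)z$, and take $h\perp z$ with $\|h\|=\sqrt\varepsilon$. Then $z'\pm h\in K$. Apply Lemma 3 with $\zeta=(z'+h,z'-h,z',\dots,z')$, or with (14) for DS-ADMM from zero. By (8), (12) and (13),
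$$\Phi_{t_1}\lesssim\varepsilon^2,\qquad D_{t_1}\asymp\sqrt\varepsilon.\tag{18}$$

**A reverse error bound.** We claim that $e_t\lesssim D_t^2+\varrho_t$. If some $x_i^t=0$, this follows from (9). Otherwise every $\xi_i^t=x_i^t/\|x_i^t\|$ is a unit vector. Pairing $Lx_1^t=z-\bar\xi^t+O(\varrho_t)$ with $\xi_1^t$ gives
$$L\|x_1^t\|\le1-\langle\xi_1^t,\bar\xi^t\rangle+C\varrho_t=\frac1{2n}\sum_i\|\xi_i^t-\xi_1^t\|^2+C\varrho_t.$$
Since $S(z)=\{(z,\dots,z)\}$, the claim follows from (8) and (9).

Thus $\Phi_t\lesssim D_t^4+\varrho_t^2$. By (10), there are constants $\gamma\in(0,1)$ and $C_1$ with
$$\Phi_{t+1}\le(1-\gamma)\Phi_t+C_1D_t^4.$$

**An invariant region.** By (18), we can choose $\Lambda\ge2C_1/\gamma$, independent of $\varepsilon$, with $\Phi_{t_1}\le\Lambda D_{t_1}^4$. Suppose that $\Phi_t\le\Lambda D_t^4$ at some $t\ge t_1$. Then $\varrho_t\lesssim D_t^2$, so
$$D_{t+1}\ge D_t-\varrho_t\ge(1-C\sqrt\varepsilon)D_t,\qquad\Phi_{t+1}\le(1-\gamma/2)\Lambda D_t^4.$$
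Now fix $\varepsilon$ so small that $1-C\sqrt\varepsilon\ge(1-\gamma/2)^{1/4}$. By induction, $\Phi_t\le\Lambda D_t^4$ and $D_{t+1}\ge D_t/2>0$ for all $t\ge t_1$. Together with (12), this gives $\Phi_t\asymp D_t^4$.

**The rate.** By (11), $D_{j+m}\ge D_j-C_2\sqrt m\,D_j^2$ for $j\ge t_1$. For large $t$, put $s=1/(2C_2\sqrt t)<D_{t_1}$. Either $D_t>s$, or there is a first $j\in(t_1,t]$ with $D_j\le s$. In the second case $D_j\ge s/2$, and so $D_t\ge D_j/2\ge s/4$.

Combined with Appendix B, this proves $D_t\asymp t^{-1/2}$ and $\Phi_t\asymp t^{-2}$. Then (11) gives $\varrho_t\lesssim t^{-3/2}$. Lemma 2 gives $e_t\asymp1/t$, and (9) gives the same order at every agent.

Finally, consider DS-ADMM. By (5), the KKT residual at $\tilde\theta^t$ is $O(t^{-3/2})$. The KKT set is $\operatorname{Fix}T$ plus the multiplier directions orthogonal to $\operatorname{range}[A,-B]$, so its distance from $\tilde\theta^t$ has order $t^{-1/2}$. Since $\tilde\theta^t$ converges to the unique fixed point, metric subregularity fails there. ∎
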